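# A Bochner Formula in Inner-Product Gromov–Wasserstein Geometry and the Small-Noise Limit of Its Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

Convexity of entropy along geodesics underlies the second-order calculus of optimal transport. We determine what replaces it in the intrinsic inner-product Gromov–Wasserstein (IGW) geometry on $\mathcal P_2(\mathbb R^d)$. For every $d$ and every geodesic between measures of finite entropy, we prove an exact Bochner formula for the second derivative of the entropy. It gives the curvature lower bound $-1/(2\lambda^2)$, where $\lambda$ is the smallest eigenvalue of the second-moment matrix. The bound is sharp in every dimension, and no constant lower bound holds. It is always finite, because we show that $\lambda$ stays positive along these geodesics. As an application, we prove Γ-convergence of the IGW Schrödinger bridge problem, left open by Shrivastava et al., for all finite-entropy endpoints in $\mathcal P_2(\mathbb R^d)$. The proofs rest on a change of variables that squares the second-moment matrix. It turns the IGW entropy flow into the heat flow, and shows that the IGW flow has Lipschitz constant exactly $\sqrt2$ at every positive time.

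**Keywords:** Gromov–Wasserstein, Displacement Convexity, Schrödinger Bridges, Γ-Convergence

## 1. Introduction

Much of the Wasserstein geometry of $\mathcal P_2(\mathbb R^d)$ follows from one identity. Along a geodesic with velocity $v_t$, the entropy $\mathcal H(\rho)=\int\rho\log\rho$ satisfies
$$\frac{d^2}{dt^2}\mathcal H(\rho_t)=\int\operatorname{tr}[(\nabla v_t)^2]\,d\rho_t\ge0$$
(McCann, 1997; Otto and Villani, 2000). On a manifold, Bochner's formula adds a Ricci term, and lower bounds on this second derivative define Ricci curvature bounds for metric measure spaces (Sturm, 2006; Lott and Villani, 2009). Such bounds control the stability of the heat flow and the small-noise limit of Schrödinger bridges.

The inner-product Gromov–Wasserstein (IGW) distance compares measures through their pairwise inner products. Zhang et al. (2025) gave it a Riemannian structure. Shrivastava et al. used that structure to define a Fisher information and a Schrödinger bridge problem (IGW-SB). They solved the problem for centered Gaussians and left its Γ-convergence open.

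The general theory that would give this convergence needs a curvature bound (Monsaingeon et al., 2023). To our knowledge, none was known along IGW geodesics. There are two obstacles. The geodesics are not explicit, since particles interact through their second-moment matrix. Moreover, a geodesic might pass through a measure whose second-moment matrix is singular, where the entropy is infinite.

We start from a coincidence in Eqs. (105)–(106) of Shrivastava et al.: in one dimension, the *squared* variance of their Gaussian bridge is the variance of a Wasserstein bridge. We show that this comes from an identity valid for arbitrary nondegenerate measures. For endpoints in $\mathcal P_2(\mathbb R^d)$ with finite entropy, our contributions are as follows.

1. We prove an exact Bochner formula along every IGW geodesic, and deduce the sharp curvature bound $-1/(2\lambda^2)$.
2. We prove that these geodesics never degenerate, and that they are Brenier interpolations in a quadratic potential after a change of variables.
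3. We prove Γ-convergence of IGW-SB with cost error $o(\varepsilon)$, and identify the possibly infinite coefficient of $\varepsilon^2$. We also extend the curvature inequality to every minimizing bridge.
4. We bound the IGW-SB cost within a factor two by a classical Schrödinger cost, and find the exact Lipschitz constant of the IGW entropy flow on all of $\mathcal P_2(\mathbb R^d)$.

**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the curvature theorem, Section 5 applies it to bridges, and Section 6 concludes. Appendices A–C contain the proofs. Appendix D contains the comparisons with Wasserstein geometry.

## 2. Related Work

**Gromov–Wasserstein geometry.** The Gromov–Wasserstein distance is due to Mémoli (2011). Zhang et al. (2025) introduced the intrinsic IGW distance, its Benamou–Brenier formula and IGW gradient flows. The closest work on convexity is Karumanchi et al. (2026). They show that the Gaussian relative entropy has no uniform convexity bound along *generalized* IGW geodesics, and they prove a local estimate. They also represent its gradient flow by a linear SDE. Generalized geodesics are auxiliary curves built from static couplings, whereas we study the shortest paths themselves. Monge maps for the static problem are studied by Vayer (2020) and Dumont et al. (2025).

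**Entropy convexity and small noise.** Our Jacobian computation follows McCann (1997) and Cordero-Erausquin et al. (2001). For classical bridges, see Léonard (2012) for Γ-convergence, Conforti (2019) for entropy convexity, and Conforti and Tamanini (2021) for the cost expansion. We borrow the device of perturbing a curve by the entropy flow from Baradat and Monsaingeon (2020) and Monsaingeon et al. (2023). Separating moments from shape in a rotating frame appears, for a different metric, in Burger et al. (2023).

**Matrices of bounded rank.** Vandereycken et al. (2009) study the Frobenius geometry of fixed-rank positive semidefinite matrices. Bisson et al. (2026) exclude rank loss in a quotient geometry of correlation matrices, using an orbit-space argument. Our metric is the embedded one, and our proof is different. Lemma 5 is an exact infinitesimal form of an inequality of Araki and Yamagami (1981).

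## 3. Setup and Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Hilbert–Schmidt norm and inner product. For a vector field, $\|\cdot\|$ is the $L^2$ norm under the measure it transports. All measures lie in $\mathcal P_2(\mathbb R^d)$. Put
$$\Sigma_\rho=\int xx^\top d\rho,\qquad\lambda(\rho)=\lambda_{\min}(\Sigma_\rho).$$
A measure is *nondegenerate* if $\lambda(\rho)>0$, which holds whenever $\mathcal H(\rho)<\infty$. We write $\mu\simeq\nu$ if $\nu=O_\#\mu$ for some $O\in O(d)$. The Fisher matrix is $J(\rho)=\int\nabla\log\rho\,\nabla\log\rho^\top d\rho$, and $\mathcal I_W=\operatorname{tr}J$. Finally,
$$\chi(t,s)=\min(s,t)\,(1-\max(s,t))$$
is the Green function of $-d^2/dt^2$ on $[0,1]$.

### 3.1. IGW distance and geodesics

The IGW distance is
$$\mathrm{IGW}(\mu,\nu)^2=\min_{\pi\in\Pi(\mu,\nu)}\iint(x\cdot x'-y\cdot y')^2\,d\pi(x,y)\,d\pi(x',y').$$
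Its length distance is denoted by $d_{\rm IGW}$. Both are metrics modulo $\simeq$. Throughout, $L=d_{\rm IGW}(\mu,\nu)$. A *geodesic* from $\mu$ to $\nu$ is a curve with these endpoints and with $d_{\rm IGW}(\rho_s,\rho_t)=|t-s|L$.

A pair $(\rho_t,v_t)_{t\in[0,1]}$ is *admissible* if it is a narrowly continuous solution of $\partial_t\rho+\nabla\cdot(\rho v)=0$ with $\int_0^1\|v_t\|^2dt<\infty$. The metric tensor is
$$g_\rho(v,v)=\iint\big(v(x)\cdot x'+x\cdot v(x')\big)^2d\rho(x)\,d\rho(x').$$

**Definition 1 (Linear part and strain)** For nondegenerate $\rho$ and $v\in L^2(\rho;\mathbb R^d)$, put
$$B=\Big(\int v(x)x^\top d\rho\Big)\Sigma_\rho^{-1},\qquad\kappa=\|B+B^\top\|^2 .$$
Thus $x\mapsto Bx$ is the least-squares linear fit to $v$.

### 3.2. The IGW Schrödinger bridge

The Fisher information of Shrivastava et al. (Definition 3 and Eqs. (42)–(45)) is
$$\mathcal I_{\rm IGW}(\rho)=\tfrac12\operatorname{tr}\big(\Sigma_\rho^{-1}J(\rho)\big)-\tfrac14\operatorname{tr}\Sigma_\rho^{-2}.$$
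It is $+\infty$ when $\mathcal I_W(\rho)=\infty$. The cost $\mathrm{SB}_\varepsilon(\mu,\nu)$ is the infimum of
$$\mathcal A_\varepsilon(\rho,v)=\int_0^1\big[g_{\rho_t}(v_t,v_t)+\varepsilon^2\mathcal I_{\rm IGW}(\rho_t)\big]dt$$
over admissible pairs with $\rho_0\simeq\mu$ and $\rho_1\simeq\nu$. Time-dependent rotations leave $g$, $\kappa$, $\mathcal H$ and $\mathcal I_{\rm IGW}$ unchanged, so this agrees with their formulation using one reflection.

### 3.3. Gram operators and the squaring map

Identify a square-integrable random vector $X$ on a standard probability space $\Omega$ with the operator $L^2(\Omega)\to\mathbb R^d$, $f\mapsto\mathbb E[Xf]$. Then $\|X\|^2=\mathbb E|X|^2$ and $XX'^*=\mathbb E[XX'^\top]$.

Let $\mathcal M$ be the set of positive semidefinite operators on $L^2(\Omega)$ of rank at most $d$. We say that $G\in\mathcal M$ *represents* $\rho$ if $G=X^*X$ for some $X$ with law $\rho$. This determines $\rho$ up to $\simeq$, and $\lambda(\rho)$ is the $d$-th largest eigenvalue of $G$. The kernel of $G$ is $X(\omega)\cdot X(\omega')$. Hence $\mathrm{IGW}(\mu,\nu)$ is the least value of $\|G-G'\|$ over representatives on a common space.

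An $H^1$ curve in $\mathcal M$ whose endpoints represent $\mu$ and $\nu$ therefore has $\int_0^1\|\dot G\|^2dt\ge L^2$. We call it *minimal* if equality holds. A minimal curve represents a geodesic.

**Definition 2 (Squaring map and entropy flow)** Put
$$\mathsf S\rho=(\Sigma_\rho^{1/2})_\#\rho,\qquad\mathsf P_h\rho=\mathsf S^{-1}\big(\mathsf S\rho*\mathcal N(0,hI)\big).$$

The map $\mathsf S$ is a bijection of $\mathcal P_2(\mathbb R^d)$ that commutes with $O(d)$. If $X$ has law $\rho$ and $\Sigma=\Sigma_\rho$, then $Y=\Sigma^{1/2}X$ has law $\eta=\mathsf S\rho$, and
$$YY^*=\Sigma^2,\qquad X^*X=G(Y):=(Y^*Y)^{1/2}.$$
For nondegenerate $\rho$, a linear change of variables gives
$$\mathcal H(\rho)=\mathcal H(\eta)+\tfrac12\log\det\Sigma,\qquad\mathcal I_{\rm IGW}(\rho)=\tfrac12\mathcal I_W(\eta)-\tfrac14\operatorname{tr}\Sigma^{-2}.\tag{1}$$

Let $W$ be a Brownian motion independent of $Y$, and put $\Sigma_h=(\Sigma^2+hI)^{1/2}$. Then $X_h=\Sigma_h^{-1/2}(Y+W_h)$ has law $\mathsf P_h\rho$ and solves
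$$dX_h=-\tfrac14\Sigma_h^{-2}X_h\,dh+\Sigma_h^{-1/2}dW_h.$$
This is Eq. (118) of Shrivastava et al. with unit noise. So $\mathsf P_h$ is the IGW gradient flow of $\mathcal H$.

## 4. Bochner Formula and Sharp Curvature Bound

**Theorem 3 (Entropy along IGW geodesics)** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ have finite entropy, and let $(\rho_t)$ be any geodesic between them.*

*(i) After each $\rho_t$ is replaced by a suitable orthogonal image, the curve has an admissible velocity $v_t$. For $0<t<1$, this field is Lipschitz in $x$ and $g_{\rho_t}(v_t,v_t)=L^2$. The entropy $\mathcal H(\rho_t)$ is finite and continuous on $[0,1]$, and in the sense of distributions on $(0,1)$,*
$$\boxed{\ \frac{d^2}{dt^2}\mathcal H(\rho_t)=\int\operatorname{tr}\big[(\nabla v_t+B_t^\top)^2\big]\,d\rho_t-\frac12\|B_t+B_t^\top\|^2 .\ }\tag{2}$$
*The integrand is nonnegative.*

*(ii) For all $t\in[0,1]$,*
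$$\mathcal H(\rho_t)-(1-t)\mathcal H(\mu)-t\mathcal H(\nu)\le\frac{L^2}{2}\int_0^1\frac{\chi(t,s)}{\lambda(\rho_s)^2}\,ds<\infty.\tag{3}$$

*(iii) For every $d$ and $0<a<b$, there are centered Gaussian mixtures $\mu_\sigma,\nu_\sigma$ such that, for any choice of geodesics, both sides of (3) converge as $\sigma\to0$ to*
$$\tfrac d2\big[\log((1-t)a+tb)-(1-t)\log a-t\log b\big].\tag{4}$$
*Hence the factor $1/2$ in (3) is optimal, and $\mathcal H$ is not geodesically $K$-convex for any $K\in\mathbb R$.*

**Remark 4** Along centered Gaussian geodesics, $\nabla v=B$ and (2) equals $\kappa/2\ge0$. So the negative curvature is invisible on that family. By (iii) and Daneri and Savaré (2008, Theorem 3.2), $\mathcal H$ generates no $\mathrm{EVI}_K$ flow on the whole space. Assumption (A3) of Monsaingeon et al. (2023) therefore fails in IGW geometry.

**Proof Outline.** Lemma 5 expresses the IGW kinetic energy through the squared variable $Y$. Theorem 6 keeps geodesics in the region where this expression is valid. Theorem 7 then identifies $Y$ as an optimal transport in a quadratic potential $\Theta_t$. This potential contributes $-\operatorname{tr}\Theta$ to the second derivative of $\mathcal H(\eta_t)$ and $+\operatorname{tr}\Theta$ to that of $\frac12\log\det\Sigma_t$. The two terms cancel in (1).

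**Lemma 5 (Energy identity)** *Let $(Y_t)$ be an $H^1$ curve of random vectors with $\Sigma_t=(Y_tY_t^*)^{1/2}\succ0$. Put $Z=\Sigma^{-1}Y$, $R=\dot ZZ^*$ and $G=G(Y)$. Then, almost everywhere,*
$$\|\dot G\|^2=2\|\dot Y\|^2-\|\dot\Sigma\|^2-2\|\Sigma^{1/2}R\Sigma^{1/2}\|^2 .\tag{5}$$
*Multiplying $Y$ by an $H^1$ curve of rotations, one can arrange $R=0$. We then call $Y$ horizontal. In that case, with $B$ and $\kappa$ computed for $X=\Sigma^{-1/2}Y$,*
$$\|\dot G\|^2=\|\dot\Sigma\|^2+2\|\Sigma\dot Z\|^2\ge\|\dot Y\|^2,\qquad B=\big(\tfrac d{dt}\Sigma^{1/2}\big)\Sigma^{-1/2},\qquad\kappa=\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|^2.\tag{6}$$

**Proof** See Appendix B.1. ∎

**Theorem 6 (Geodesics do not degenerate)** *Any $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ are joined by a geodesic, and every geodesic is represented by a minimal curve. If $\mu$ is nondegenerate, then $\rho_t$ is nondegenerate for all $t<1$, along every geodesic. If the spectra of $\Sigma_\mu$ and $\Sigma_\nu$ lie in $[a,b]\subset(0,\infty)$, then $\lambda(\rho_t)\ge c(d,a,b)>0$ on $[0,1]$.*

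**Proof** See Appendix B.2. ∎

**Theorem 7 (Structure of geodesics)** *Every geodesic between nondegenerate measures is represented by a minimal curve $G(Y_t)$, where $Y$ is smooth in $t$ and horizontal. With $\Theta=\dot Z\dot Z^*\succeq0$,*
$$\ddot Y=\Theta Y,\qquad\ddot\Sigma=\Theta\Sigma+\Sigma\Theta.\tag{7}$$
*If $\mu$ is absolutely continuous, then $Y_t=\Psi_t\nabla\varphi_t(Y_0)$ for $0<t\le1$. Here $\Psi_t$ is an invertible matrix, and $\varphi_t$ is convex, and strongly convex for $t<1$.*

**Proof** See Appendix B.3. ∎

Appendix B.4 deduces Theorem 3 from these three statements.

## 5. Small-Noise Limit of the IGW Schrödinger Bridge

Consider IGW-continuous curves from $\mu$ to $\nu$, modulo $\simeq$, with the topology of uniform convergence. Let $\mathcal F_\varepsilon(\rho)$ be the infimum of $\mathcal A_\varepsilon(\tilde\rho,v)$ over admissible pairs with $\tilde\rho_t\simeq\rho_t$ for all $t$. Let $\mathcal F_0(\rho)=\int_0^1|\rho'|_{\rm IGW}^2\,dt$ be the metric energy, which is infinite unless $\rho$ is absolutely continuous.

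**Theorem 8 (Γ-convergence)** *Let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ have finite entropy, and let $\varepsilon\to0$.*

*(i) $\mathcal F_\varepsilon$ Γ-converges to $\mathcal F_0$.*

*(ii) Every sequence of competitors with $\mathcal A_\varepsilon-\mathrm{SB}_\varepsilon\to0$ has a subsequence that converges uniformly to a geodesic.*

*(iii) $\mathrm{SB}_\varepsilon(\mu,\nu)=L^2+o(\varepsilon)$, and*
$$\lim_{\varepsilon\to0}\frac{\mathrm{SB}_\varepsilon(\mu,\nu)-L^2}{\varepsilon^2}=\inf_{\text{geodesics }\rho}\int_0^1\mathcal I_{\rm IGW}(\rho_t)\,dt,\tag{8}$$
*where both sides may be infinite.*

**Theorem 9 (Entropy along bridges)** *Let $\varepsilon>0$ and let $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ have finite entropy. Every pair $(\rho,v)$ that attains $\mathrm{SB}_\varepsilon(\mu,\nu)$ satisfies*
$$\mathcal H(\rho_t)\le(1-t)\mathcal H(\mu)+t\mathcal H(\nu)+\int_0^1\chi(t,s)\Big[\frac{\kappa_s}2-\frac{\varepsilon^2}{d}\,\mathcal I_{\rm IGW}(\rho_s)^2\Big]ds .$$

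Both theorems use the following estimate, in which the strain $\kappa$ takes the place of a constant curvature bound.

**Lemma 10 (Perturbation by the entropy flow)** *Let $(\rho,v)$ be admissible, with $\mathcal H(\rho_t)$ finite and continuous on $[0,1]$. Let $h$ be piecewise linear, positive on $(0,1)$ and zero at both ends. Up to orthogonal maps, $\rho^h_t=\mathsf P_{h(t)}\rho_t$ has an admissible velocity $v^h$. Its entropy is continuous on $[0,1]$ and locally absolutely continuous on $(0,1)$, and almost everywhere*
$$g_{\rho^h}(v^h,v^h)+\dot h^2\,\mathcal I_{\rm IGW}(\rho^h)+2\dot h\,\frac d{dt}\mathcal H(\rho^h)\le g_\rho(v,v)+h\kappa.\tag{9}$$

**Proof** Lemma 10 is proved in Appendix B.5, and Theorems 8 and 9 in Appendix B.6. ∎

## 6. Conclusion and Discussion

Between finite-entropy measures, the second derivative of entropy along an IGW geodesic is a nonnegative term minus half the strain $\kappa$. This gives a sharp curvature bound and settles the small-noise limit of IGW-SB. We have not addressed attainment of $\mathrm{SB}_\varepsilon$ for $\varepsilon>0$, and only Theorem 9 assumes it. The constant $c(d,a,b)$ in Theorem 6 comes from compactness. We do not know whether it can be taken to be a universal multiple of $a$.

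## Appendix A. Preliminaries

We use the following known facts.

**(F1) Superposition** (Ambrosio et al., 2008, Theorem 8.2.1). Every admissible pair is realized by an $H^1$ curve of random vectors $X_t$ with laws $\rho_t$ and $\dot X_t=v_t(X_t)$. Differentiating the kernel of $G=X^*X$ gives $\|\dot G\|^2=g_\rho(v,v)$.

**(F2) Chain rule** (Ambrosio et al., 2008, Chapter 10). If $(\eta,w)$ is admissible and $\int_0^1\mathcal I_W(\eta_t)dt<\infty$, then $\mathcal H(\eta_t)$ is absolutely continuous, with derivative $\int w_t\cdot\nabla\log\eta_t\,d\eta_t$. Both $\mathcal H$ and $\mathcal I_W$ are $W_2$-lower semicontinuous.

**(F3) Brenier maps** (Brenier, 1991; McCann, 1997, Theorem 4.4). If $\eta_0$ is absolutely continuous, a coupling of $\eta_0$ and $\eta_1$ that maximizes $\mathbb E[Y_0\cdot Y_1]$ has $Y_1=\nabla\varphi(Y_0)$ with $\varphi$ convex. If $\eta_1$ is also absolutely continuous, then $\eta_0$-almost everywhere the Alexandrov Hessian is invertible and $\eta_0=\eta_1(\nabla\varphi)\det\nabla^2\varphi$.

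**(F4) Fisher information** (see Villani, 2000). The Cramér–Rao inequality gives $J(\eta)\succeq\Sigma_\eta^{-1}$. Along $\eta_h=\eta*\mathcal N(0,hI)$, both $\mathcal H$ and $\mathcal I_W$ are nonincreasing on $[0,\infty)$. For $h>0$,
$$\mathcal I_W(\eta_h)\le d/h,\qquad\partial_h\mathcal H(\eta_h)=-\tfrac12\mathcal I_W(\eta_h),\qquad\partial_h\mathcal I_W(\eta_h)=-\int\|\nabla^2\log\eta_h\|^2d\eta_h\le-\|J(\eta_h)\|^2 .$$

**(F5) Matrix inequalities.** One has $\|G(Y)-G(Y')\|\le\sqrt2\,\|Y-Y'\|$ (Araki and Yamagami, 1981). By Mirsky's inequality, the vector of ordered singular values is 1-Lipschitz in the Hilbert–Schmidt norm.

## Appendix B. Proofs

We use Appendix C and Proposition 14. They depend on nothing in this appendix except Lemma 5.

### B.1. Proof of Lemma 5

Since $ZZ^*=I$, the matrix $R$ is skew. Write $\dot Z=RZ+V$, so that $VZ^*=0$. From $Y=\Sigma Z$ and $G=Z^*\Sigma Z$ we get
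$$\|\dot Y\|^2=\|\dot\Sigma+\Sigma R\|^2+\|\Sigma V\|^2,\qquad\|\dot G\|^2=\|\dot\Sigma+\Sigma R-R\Sigma\|^2+2\|\Sigma V\|^2 .$$
Expand both, using $(\Sigma R)^\top=-R\Sigma$ and $\langle\Sigma R,R\Sigma\rangle=\|\Sigma^{1/2}R\Sigma^{1/2}\|^2$. This gives (5).

If $\dot O=-OR$ and $O_0=I$, then $OY$ is horizontal. For horizontal $Y$ we have $X=\Sigma^{1/2}Z$, so $\dot XX^*=(\frac d{dt}\Sigma^{1/2})\Sigma^{1/2}$. The formulas (6) follow. ∎

### B.2. Proof of Theorem 6

**Existence and representation.** By Proposition 14, $L<\infty$. Take constant-speed curves from $\mu$ to $\nu$ with lengths $L_n\to L$, and sample the $n$-th curve at the times $j/n$. Glue optimal couplings of consecutive samples, and interpolate their Gram operators linearly. The resulting curve has energy at most $L_n^2$ and stays within $L_n/n$ of $\mathcal M$.

Lemma 12 gives a minimal curve as a uniform limit. If every sampled curve is one given geodesic, the limit represents that geodesic.

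**Reduction to matrices.** Let $G$ be minimal, and let $P$ project onto the span of the ranges of $G_0$ and $G_1$. The curve $PGP$ is a competitor, and
$$\|\dot G\|^2=\|P\dot GP\|^2+\|\dot G-P\dot GP\|^2.$$
Hence $G=PGP$, and we may work in dimension at most $2d$.

**Claim.** *Let $G$ minimize energy, with fixed endpoints, among positive semidefinite matrices of rank at most $d$. If $\operatorname{rank}G_0=d$, then $\operatorname{rank}G_t=d$ for all $t<1$.*

Suppose that the rank first drops at an interior time, to $k<d$. Shift that time to $0$. The curve has constant speed. For $t<0$ it is a geodesic of the smooth manifold of rank-$d$ matrices. There it is smooth and its acceleration is normal, which means $\ddot GG=0$.

*Step 1: separating the small eigenvalues.* Near time $0$, let $\Pi$ be the spectral projection of $G$ onto its $k$ largest eigenvalues. By the spectral gap, $\Pi$ is a smooth function of $G$, so it is Lipschitz in time. For $t<0$ we have $\ddot G\Pi=0$, so $D\Pi[\ddot G]=0$. Therefore $\ddot\Pi=D^2\Pi[\dot G,\dot G]$ is bounded for $t<0$.

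Following Kato (1966), solve $\dot Q=[\dot\Pi,\Pi]Q$ with $Q_0=I$. Then $Q$ is orthogonal and $Q^\top\Pi Q=\Pi_0$. In block form,
$$Q^\top GQ=\begin{pmatrix}b&0\\0&s\end{pmatrix},\qquad Q^\top\dot Q=\begin{pmatrix}0&-\omega^\top\\\omega&0\end{pmatrix},\qquad Q^\top\dot GQ=\begin{pmatrix}\dot b&q^\top\\q&\dot s\end{pmatrix},$$
where $q=\omega b-s\omega$. The blocks $b$ and $s$ are Lipschitz, $b$ is uniformly positive definite, and $s(0)=0$. The block $\omega$ is bounded, and it is Lipschitz for $t<0$. If $k=0$, the blocks $b,\omega,q$ are absent.

We may replace $s$ while keeping $b$ and $Q$ fixed. So on each small interval, among positive semidefinite curves of rank at most $d-k$ with the same endpoints, $s$ minimizes the integral of
$$\ell(s)=\|\dot s\|^2-4\langle\omega b\omega^\top,s\rangle+2\|s\omega\|^2 .$$

For $t<0$, only the lower right block of $Q^\top\ddot GQ$ can be nonzero. Moreover $\langle\ddot G,\dot G\rangle=0$. With $F=\omega q^\top+q\omega^\top$, these two facts give
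$$\dot q=\dot s\omega-\omega\dot b,\qquad\langle\ddot s+F,\dot s\rangle=0.\tag{10}$$
The matrix $F$ is Lipschitz for $t<0$. Since $b,s\succeq0$, it satisfies $\langle F,s\rangle\ge-C\|s\|^2$.

*Step 2: there is no corner.* Put $\mathcal E(r)=\int_{-r}^r\|\dot s\|^2dt$. Since $s(0)=0$,
$$\mathcal E(r)\ge\frac{\|s(-r)\|^2+\|s(r)\|^2}{r}.$$
Lemma 11(b) gives a competitor on $[-r,r]$ with kinetic energy at most $\frac56\mathcal E(r)$. Both curves have norm $O(r)$, so the other terms of $\ell$ contribute $O(r^2)$. Minimality yields $\mathcal E(r)=O(r^2)$.

*Step 3: the contact has third order.* For $t<0$, put $E=\|\dot s\|^2+2\langle F,s\rangle$. By (10), $\dot E=2\langle\dot F,s\rangle$. Thus $E(0-)$ exists and equals $\lim_{t\uparrow0}\|\dot s\|^2$. This limit is zero by Step 2.

Let $m(r)=\sup_{[-r,0]}\|s\|$, which is $O(r)$. On $[-r,0)$ we obtain
$$\|\dot s\|^2\le C\big(r\,m(r)+m(r)^2\big)\le C'r\,m(r).$$
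Integrating gives $m(r)\le r\sqrt{C'r\,m(r)}$, so $m(r)=O(r^3)$. It follows that $\int_{-r}^0\ell(s)\,dt=O(r^4)$.

*Step 4: $\omega(0-)=0$.* Otherwise there are a unit vector $u$ and $\alpha>0$ with $u^\top\omega b\omega^\top u\ge\alpha$ just before time $0$. Build a competitor as follows. On $[-r,-r/2]$, scale $s(-r)$ linearly to zero, at cost $O(r^4)$. On $[-r/2,0]$, use $f\,uu^\top$ with $f(t)=\alpha|t|(r/2-|t|)$. The second piece costs at most
$$\int_{-r/2}^0(\dot f^2-4\alpha f+Cf^2)\,dt=-\frac{\alpha^2r^3}{24}+O(r^5).$$
For small $r$ this contradicts Step 3 and minimality.

*Step 5: conclusion.* Near $0$, the spectral gap gives $\|\omega\|\le C\|q\|$. So (10) gives $\|\dot q\|\le C\|q\|$ for $t<0$. Since $q(0-)=0$, Gronwall's inequality shows that $q$, $\omega$ and $F$ vanish just before $0$. There $E=\|\dot s\|^2$ is constant, hence zero. Thus $s=0$ before time $0$, contradicting $\operatorname{rank}G=d$. This proves the claim.

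**The uniform bound.** Consider all energy minimizers in dimension at most $2d$ whose endpoints have rank $d$ and nonzero eigenvalues in $[a,b]$. By Lemma 11(a), the length distance is continuous. So this family is compact, by the Arzelà–Ascoli theorem and lower semicontinuity of the energy. The minimum over $t$ of the $d$-th eigenvalue is continuous on the family, and it is positive by the claim. It therefore has a positive lower bound. ∎

### B.3. Proof of Theorem 7

**The equations.** By Theorem 6, the minimal curve $G$ has rank $d$ on $[0,1]$. So it is smooth and $G\ddot G=0$. Choose a smooth orthonormal frame $Z$ of its range with $\dot ZZ^*=0$, and put $Y=ZG=\Sigma Z$. Then
$$\ddot ZZ^*=-\Theta,\qquad\dot Z\dot G=\Theta Y,\qquad Z\ddot G=0.$$
Therefore $\ddot Y=\ddot ZG+2\dot Z\dot G=\Theta Y$. Differentiating $\Sigma=YZ^*$ twice gives $\ddot\Sigma=\Theta\Sigma+2\Sigma\Theta-\Sigma\Theta$. This proves (7).

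**Optimality in the potential.** Let $Y'$ be any smooth curve of random vectors with the same endpoint laws as $Y$. Let $Y^p$ follow $Y'$ with probability $p$ and $Y$ otherwise. Its second moment is $(\Sigma^p)^2=(1-p)\Sigma^2+pY'Y'^*$, which is positive definite for $p<1$. By (5),
$$L^2\le\int_0^1\big(2\|\dot Y^p\|^2-\|\dot\Sigma^p\|^2\big)dt,$$
with equality at $p=0$.

The derivative $D=\partial_p\Sigma^p|_{p=0}$ vanishes at $t=0,1$ and solves $D\Sigma+\Sigma D=Y'Y'^*-YY^*$. By (7),
$$-\int_0^1\langle\dot\Sigma,\dot D\rangle\,dt=\int_0^1\langle\ddot\Sigma,D\rangle\,dt=\int_0^1\langle\Theta,Y'Y'^*-YY^*\rangle\,dt.$$
Differentiating the inequality at $p=0$ now shows that $Y$ minimizes
$$\mathbb E\int_0^1\big(|\dot Y'|^2+Y'^\top\Theta Y'\big)dt\tag{11}$$
among all such $Y'$.

**The Brenier map.** Let $\ddot\Phi=\Theta\Phi$, with $\Phi_0=I$ and $\dot\Phi_0=0$. For every vector $e$, the function $|\Phi_te|^2$ is convex with zero initial slope. So $\Phi_t$ is invertible. The Wronskian $\Phi^\top\dot\Phi-\dot\Phi^\top\Phi$ is constant, hence zero. Put
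$$T_t=\int_0^t(\Phi^\top\Phi)^{-1}ds,\qquad\Psi_t=\Phi_tT_t.$$
Then $\ddot\Psi=\Theta\Psi$, $\Psi_0=0$ and $\dot\Psi_0=I$. Every solution of $\ddot y=\Theta y$ has the form $y_t=\Phi_ty_0+\Psi_t\dot y_0$. For $t>0$ this gives
$$\Psi_t^{-1}y_t=T_t^{-1}y_0+\dot y_0,\qquad\dot y_t=\dot\Psi_t\Psi_t^{-1}y_t-\Psi_t^{-\top}y_0,\tag{12}$$
where the second identity is the derivative of the first.

The action of such a solution is $y_1\cdot\dot y_1-y_0\cdot\dot y_0$. By (12), it equals $-2\,y_0\cdot\Psi_1^{-1}y_1$ plus quadratic terms in $y_0$ and $y_1$ separately. Apply (11) to solutions whose endpoints have an arbitrary coupling. This shows that $(Y_0,\Psi_1^{-1}Y_1)$ maximizes correlation.

By (F3), $\Psi_1^{-1}Y_1=\nabla\varphi(Y_0)$ with $\varphi$ convex. Now (12) gives $Y_t=\Psi_t\nabla\varphi_t(Y_0)$, where
$$\varphi_t(y)=\varphi(y)+\tfrac12y^\top(T_t^{-1}-T_1^{-1})y .$$
This function is strongly convex for $t<1$, because $T_t\prec T_1$. ∎

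### B.4. Proof of Theorem 3

**Part (i).** Take $Y$ from Theorem 7, let $\eta_t$ be its law, and replace $\rho_t$ by the law of $X_t=\Sigma_t^{-1/2}Y_t$.

For $0<t<1$, the map $\nabla\varphi_t$ has the Lipschitz inverse $\nabla\varphi_t^*$. So $\eta_t$ is absolutely continuous. By (12), $\dot Y_t=w_t(Y_t)$ for the Lipschitz field
$$w_t(z)=\dot\Psi_t\Psi_t^{-1}z-\Psi_t^{-\top}\nabla\varphi_t^*(\Psi_t^{-1}z).$$
Hence $\dot X_t=v_t(X_t)$ for a Lipschitz field $v_t$, and $g_{\rho_t}(v_t,v_t)=\|\dot G\|^2=L^2$. Differentiating $Y=\Sigma^{1/2}X$ and using (6) gives, at corresponding points,
$$\nabla w=\Sigma^{1/2}(\nabla v+B^\top)\Sigma^{-1/2}.\tag{13}$$

The Jacobian of $Y_0\mapsto Y_t$ is
$$M_t=\Phi_t+\Psi_t\big(\nabla^2\varphi(Y_0)-T_1^{-1}\big),$$
which equals $\Psi_t\nabla^2\varphi_t(Y_0)$ for $t>0$. By (F3), almost surely $\det M_t>0$ on all of $[0,1]$.

We have $\ddot M=\Theta M$, with $M_0=I$ and $\dot M_0$ symmetric. So $U=\dot MM^{-1}$ is symmetric and $\dot U=\Theta-U^2$. Applying (12) to the columns of $M$ shows that $U_t=\nabla w_t(Y_t)$. Together with (6) and (7), we obtain
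$$\frac{d^2}{dt^2}(-\log\det M)=\|U\|^2-\operatorname{tr}\Theta,\qquad\frac{d^2}{dt^2}\Big(\frac12\log\det\Sigma\Big)=\operatorname{tr}\Theta-\frac\kappa2 .$$

By (F3), for each $t$, almost surely
$$\log\rho_t(X_t)=\log\eta_0(Y_0)-\log\det M_t+\tfrac12\log\det\Sigma_t .$$
The terms $\operatorname{tr}\Theta$ cancel, and therefore
$$\log\rho_t(X_t)=(1-t)\log\rho_0(X_0)+t\log\rho_1(X_1)-\int_0^1\chi(t,s)\Big(\|U_s\|^2-\frac{\kappa_s}2\Big)ds .$$
The endpoint terms are integrable and $\kappa$ is bounded. The left side has integrable negative part, because $\rho_t\in\mathcal P_2$. So all terms are integrable, and
$$\mathcal H(\rho_t)=(1-t)\mathcal H(\mu)+t\mathcal H(\nu)-\int_0^1\chi(t,s)\Big(\mathbb E\|U_s\|^2-\frac{\kappa_s}2\Big)ds.\tag{14}$$
Continuity follows by dominated convergence, since $\chi(t,s)\le2\chi(\frac12,s)$. By (13), $\|U\|^2=\operatorname{tr}[(\nabla v+B^\top)^2]$. This proves (2).

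**Part (ii).** By (6), $\kappa_s\le L^2/\lambda(\rho_s)^2$. Insert this in (14). The right side of (3) is finite by Theorem 6.

**Part (iii).** Let $\xi$ be uniform on the $2d$ points $\pm\sqrt d\,e_i$, and let $N$ be an independent standard Gaussian vector. Define
$$\mathsf S\mu_\sigma=\operatorname{Law}(a\xi+\sigma N),\qquad\mathsf S\nu_\sigma=\operatorname{Law}(b\xi+\sigma N),$$
and put $l_t=(1-t)a+tb$. For $\sigma=0$, the segment $l_t\,\xi^*\xi$ has length $\sqrt d\,(b-a)$. Proposition 14 and the triangle inequality give $\limsup_{\sigma\to0}L^2\le d(b-a)^2$.

Along any geodesic, (6) gives
$$L^2=\int_0^1\big(\|\dot\Sigma\|^2+2\|\Sigma\dot Z\|^2\big)dt,$$
while $\Sigma_0\to aI$ and $\Sigma_1\to bI$. It follows that $L^2\to d(b-a)^2$, that $\Sigma_t\to l_tI$ uniformly, and that $\int_0^1\operatorname{tr}\Theta\,dt=\int_0^1\|\dot Z\|^2dt\to0$. In particular, the right side of (3) converges to (4).

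Gronwall's inequality now gives $\Phi_t\to I$ and $\Psi_t\to tI$. So $Y_t=\alpha_tY_0+\beta_tY_1$, with matrices $\alpha_t\to(1-t)I$ and $\beta_t\to tI$. After enlarging the probability space, write
$$Y_0=O_0(a\xi_0+\sigma N_0),\qquad Y_1=O_1(b\xi_1+\sigma N_1),$$
with $O_0,O_1$ orthogonal and each $(\xi_i,N_i)$ distributed as $(\xi,N)$.

Since $\|Z_1-Z_0\|\to0$, we have $\mathbb E|O_0\xi_0-O_1\xi_1|^2\to0$. The atoms are separated, so $\xi_0$ determines $\xi_1$ with vanishing error probability. By Fano's inequality, the Shannon entropy of $(\xi_0,\xi_1)$ is $\log(2d)+o(1)$.

The vector $Y_t$ is a function of $(\xi_0,\xi_1)$ plus a remainder with second moment at most $d\sigma^2(1+o(1))$. Conditioning on the labels and using the Gaussian maximum-entropy bound gives
$$-\mathcal H(\eta_t)\le\log(2d)+\tfrac d2\log(2\pi e\sigma^2)+o(1).$$
At $t=0$ and $t=1$ this is an equality up to $o(1)$, because the mixture components separate. By (1), the left side of (3) has lower limit at least (4). Together with (ii), this proves the convergence.

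Finally, $K$-convexity would bound the left side of (3) by $-KL^2t(1-t)/2$. Since $l_s\le b$, this forces $K\le-1/(2b^2)$. Letting $b\to0$ rules out every $K$. ∎

### B.5. Proof of Lemma 10

By (F1) and Lemma 5, we may rotate the curve so that $Y=\Sigma^{1/2}X$ is horizontal. Let $(\eta,w)$ be its law and velocity. Then $g_\rho(v,v)=2\|w\|^2-\|\dot\Sigma\|^2$.

Put $\gamma_t=\mathcal N(0,h(t)I)$ and $\eta^h_t=\eta_t*\gamma_t$. This curve has velocity
$$w^h=\bar w-\tfrac{\dot h}2\nabla\log\eta^h,\qquad\bar w=\frac{(w\eta)*\gamma}{\eta^h}.$$
Jensen's inequality gives $\|\bar w\|\le\|w\|$. By (F2) and (F4), on compact subintervals of $(0,1)$,
$$\|w^h\|^2+\dot h\frac d{dt}\mathcal H(\eta^h)+\frac{\dot h^2}4\mathcal I_W(\eta^h)=\|\bar w\|^2\le\|w\|^2.\tag{15}$$
We have $\mathcal H(\eta_t^h)\le\mathcal H(\eta_t)$. With lower semicontinuity, this shows that $\mathcal H(\eta^h_t)$ is continuous at both endpoints. Integrating (15) on each linear piece of $h$ then shows that $(\eta^h,w^h)$ is admissible.

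The second-moment matrix of $\rho^h$ is $\Sigma^h=(\Sigma^2+hI)^{1/2}$. Realize $(\eta^h,w^h)$ by (F1) and multiply by $(\Sigma^h)^{-1/2}$. By (5), this gives an admissible velocity $v^h$ with
$$g_{\rho^h}(v^h,v^h)\le2\|w^h\|^2-\|\dot\Sigma^h\|^2 .$$

Put $D=\dot\Sigma^h-\frac{\dot h}2(\Sigma^h)^{-1}$. Then
$$\|\dot\Sigma^h\|^2-\dot h\frac d{dt}\log\det\Sigma^h+\frac{\dot h^2}4\operatorname{tr}(\Sigma^h)^{-2}=\|D\|^2.\tag{16}$$
Subtract (16) from twice (15) and use (1). This bounds the left side of (9) by
$$g_\rho(v,v)+\|\dot\Sigma\|^2-\|D\|^2 .$$

The matrix $D$ solves $D\Sigma^h+\Sigma^hD=\dot\Sigma\Sigma+\Sigma\dot\Sigma$. So in an eigenbasis of $\Sigma$,
$$D_{ij}=\frac{\lambda_i+\lambda_j}{\sqrt{\lambda_i^2+h}+\sqrt{\lambda_j^2+h}}\;\dot\Sigma_{ij}.$$
The denominator is at most $(\lambda_i+\lambda_j)\big(1+\frac h{2\lambda_i\lambda_j}\big)$. Since $(1+x)^{-2}\ge1-2x$ for $x\ge0$,
$$\|\dot\Sigma\|^2-\|D\|^2\le h\sum_{i,j}\frac{\dot\Sigma_{ij}^2}{\lambda_i\lambda_j}=h\kappa.$$
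This proves (9). ∎

### B.6. Proofs of Theorems 8 and 9

**Lower bound.** By (F1), $\mathcal F_\varepsilon\ge\mathcal F_0\ge L^2$. Metric energy is lower semicontinuous under uniform convergence. This gives the Γ-liminf inequality.

**Recovery of a geodesic.** Let $\rho$ be a geodesic with finite-entropy endpoints. By Theorem 3, Lemma 10 applies to it. Fix $\tau\in(0,\frac12)$ and take $h(t)=\varepsilon\min(t,\tau,1-t)$. Integrating (9) gives
$$\begin{aligned}\frac{\mathcal A_\varepsilon(\rho^h,v^h)-L^2}{\varepsilon}\le{}&\tau\int_0^1\kappa\,dt+2\big[\mathcal H(\mu)-\mathcal H(\mathsf P_{\varepsilon\tau}\rho_\tau)\big]+2\big[\mathcal H(\nu)-\mathcal H(\mathsf P_{\varepsilon\tau}\rho_{1-\tau})\big]\\&+\varepsilon\int_\tau^{1-\tau}\mathcal I_{\rm IGW}(\mathsf P_{\varepsilon\tau}\rho_t)\,dt .\end{aligned}$$
By Lemma 13(a),
$$\varepsilon\tau\,\mathcal I_{\rm IGW}(\mathsf P_{\varepsilon\tau}\rho_t)\le\mathcal H(\rho_t)-\mathcal H(\mathsf P_{\varepsilon\tau}\rho_t).$$
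The right side tends to zero for each $t$. It is uniformly bounded, because $\mathcal H(\rho_t)$ and the second moments are bounded. So the last term of the previous estimate tends to zero as $\varepsilon\to0$.

Now let $\tau\to0$ and use the continuity of $\mathcal H(\rho_t)$. This proves $\mathrm{SB}_\varepsilon=L^2+o(\varepsilon)$. Proposition 14 gives $\mathrm{IGW}(\rho_t^h,\rho_t)\le\sqrt{2d\varepsilon}$, so for any fixed $\tau$ the curves $\rho^h$ form a recovery sequence.

**Recovery of a general curve.** Suppose $\mathcal F_0(\rho)<\infty$. Join the measures
$$\mu,\ \mathsf P_\delta\rho_{1/n},\ \dots,\ \mathsf P_\delta\rho_{(n-1)/n},\ \nu$$
by geodesics. All these nodes have finite entropy, and
$$n\sum_jd_{\rm IGW}(\rho_{j/n},\rho_{(j+1)/n})^2\le\mathcal F_0(\rho).$$
By Proposition 14, we can choose $\delta=\delta_n$ so that these piecewise geodesics converge uniformly to $\rho$, with energy at most $\mathcal F_0(\rho)+o(1)$.

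Each piecewise geodesic has a recovery sequence. To build it, treat each piece as above with noise $\varepsilon/n$, rescale time, and match the ends by constant orthogonal maps. A diagonal argument proves (i).

**Parts (ii) and (iii).** The Gram curves of almost minimizers have energy at most $L^2+o(1)$. So Lemma 12 gives (ii).

Using a geodesic as a competitor gives the upper bound in (8). For the lower bound, choose $(\rho^\varepsilon,v^\varepsilon)$ within $\varepsilon^3$ of the infimum. Then
$$\varepsilon^{-2}(\mathrm{SB}_\varepsilon-L^2)\ge\int_0^1\mathcal I_{\rm IGW}(\rho_t^\varepsilon)\,dt-\varepsilon.$$
Along any sequence $\varepsilon\to0$, a subsequence converges to a geodesic, which is nondegenerate. By (1), (F2) and Proposition 14, $\mathcal I_{\rm IGW}$ is IGW-lower semicontinuous at nondegenerate measures. Fatou's lemma completes the proof of Theorem 8. ∎

**Proof of Theorem 9.** By Lemma 13(b), Lemma 10 applies to the minimizer. Fix $t\in(0,1)$ and $p>0$, and take $h(s)=p\,\chi(t,s)$. Minimality and (9) give
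$$\begin{aligned}0\le{}&p\int_0^1\chi(t,s)\kappa_s\,ds+2p\big[(1-t)\mathcal H(\mu)+t\mathcal H(\nu)-\mathcal H(\rho_t^h)\big]\\&-\varepsilon^2\int_0^1\big[\mathcal I_{\rm IGW}(\rho_s)-\mathcal I_{\rm IGW}(\rho_s^h)\big]ds .\end{aligned}$$
Write $i=\mathcal I_{\rm IGW}(\rho_s)$. By Lemma 13(a), the last integrand is at least $2hi^2/(d+2hi)$. Divide by $2p$ and let $p\downarrow0$, using monotone convergence. ∎

## Appendix C. Auxiliary Lemmas

**Lemma 11 (Short curves)** *Let $G,G'$ be positive semidefinite operators of rank at most $m$ on a Hilbert space. All curves below are taken within this class.*

*(a) One can write $G=G(Y)$ and $G'=G(Y')$, with $Y,Y'$ mapping into $\mathbb R^m$, so that $\|Y-Y'\|\le\|G-G'\|$. Hence $G$ and $G'$ are joined by a curve of length at most $\sqrt2\|G-G'\|$.*

*(b) They are also joined by a curve of squared length at most $\frac53(\|G\|^2+\|G'\|^2)$, along which the norm is at most $\max(\|G\|,\|G'\|)$.*

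**Proof** (a) Take any such $Y,Y'$, and multiply $Y'$ by the orthogonal matrix that maximizes $\langle Y,Y'\rangle$. By polar decomposition, with $\|\cdot\|_1$ the trace norm,
$$\langle Y,Y'\rangle=\|YY'^*\|_1=\|GG'\|_1\ge\langle G,G'\rangle\ge0.$$
Also $\|Y\|=\|G\|$ and $\|Y'\|=\|G'\|$. This gives the inequality. For the curve, apply (F5) to the segment from $Y$ to $Y'$.

(b) If one operator is zero, use the ray. Otherwise put $a=\|G\|$ and $b=\|G'\|$. The spherical arc from $Y/a$ to $Y'/b$ has length at most $\pi/2$. By (F5), its image is a curve of unit-norm operators with length $\vartheta\le\pi/\sqrt2<\pi$.

Unfold the cone over this image into a plane sector. The straight segment in the sector gives a curve of squared length $a^2+b^2-2ab\cos\vartheta$, with the stated norm bound. Finally, $\cos(\pi/\sqrt2)>-\frac23$. ∎

**Lemma 12 (Compactness)** *Let $G^n$ be $H^1$ curves of self-adjoint Hilbert–Schmidt operators whose endpoints represent $\mu$ and $\nu$. Suppose that*
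$$\sup_t\operatorname{dist}(G^n_t,\mathcal M)\to0,\qquad\limsup_n\int_0^1\|\dot G^n\|^2dt\le L^2.$$
*Then a subsequence, realized on a common probability space, converges uniformly to a minimal curve.*

**Proof** Along a subsequence, the endpoint couplings converge in the compact set $\Pi(\mu,\nu)$. Skorokhod's theorem realizes them as almost surely convergent pairs. These converge in $L^2$, because the marginals are fixed.

Using one extra uniform variable, sample each original probability space conditionally on its endpoint pair. This embeds all the $L^2$ spaces isometrically in one space, where $G_0^n$ and $G_1^n$ converge in norm.

A further subsequence converges weakly in $H^1$ to a curve $G$. The set $\mathcal M$ is weakly closed, since it is defined by positivity and by the vanishing of all minors of order $d+1$. So $G$ lies in $\mathcal M$, and its endpoints represent $\mu$ and $\nu$. Its energy is therefore at least $L^2$. Hence the energies converge, $G$ is minimal, and the convergence is strong in $H^1$, and so uniform. ∎

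**Lemma 13 (Fisher information)**

*(a) For nondegenerate $\rho$, one has $\mathcal H(\mathsf P_h\rho)\to\mathcal H(\rho)$ as $h\downarrow0$. For $h>0$,*
$$\partial_h\mathcal H(\mathsf P_h\rho)=-\mathcal I_{\rm IGW}(\mathsf P_h\rho),\qquad\frac1{\mathcal I_{\rm IGW}(\mathsf P_h\rho)}\ge\frac1{\mathcal I_{\rm IGW}(\rho)}+\frac{2h}d .$$
*In particular, $\mathcal I_{\rm IGW}$ decreases along the flow.*

*(b) If $\varepsilon>0$, $\rho_0$ is nondegenerate and $\mathcal A_\varepsilon(\rho,v)<\infty$, then every $\rho_t$ is nondegenerate, and $\mathcal H(\rho_t)$ is finite and continuous.*

**Proof** (a) The limit and the first identity follow from (1), (F2) and (F4). Write $J=J(\mathsf S\mathsf P_h\rho)$ and $C=(\Sigma_\rho^2+hI)^{-1}$, so that $J\succeq C$. Then
$$-\partial_h\mathcal I_{\rm IGW}\ge\tfrac12\|J\|^2-\tfrac14\|C\|^2\ge2\big\|\tfrac12J-\tfrac14C\big\|^2\ge\tfrac2d\,\mathcal I_{\rm IGW}^2.$$
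The middle inequality uses $\langle J,C\rangle\ge\|C\|^2$. Now integrate, noting that $\limsup_{h\downarrow0}\mathcal I_{\rm IGW}(\mathsf P_h\rho)\le\mathcal I_{\rm IGW}(\rho)$ by (F4).

(b) By (1) and the Cramér–Rao inequality,
$$\mathcal I_{\rm IGW}(\rho)\ge\tfrac14\mathcal I_W(\mathsf S\rho)\ge\tfrac14\operatorname{tr}\Sigma_\rho^{-2}.\tag{17}$$
Put $\lambda=\lambda(\rho_t)$. By (F1) and (F5), the integrand of $\mathcal A_\varepsilon$ is at least
$$\dot\lambda^2+\frac{\varepsilon^2}{4\lambda^2}\ge\frac{\varepsilon|\dot\lambda|}{\lambda}.$$
So $\log\lambda$ is bounded. By (6) and (17), fact (F2) applies to the law of a horizontal $Y$. Conclude with (1). ∎

## Appendix D. Comparison with Wasserstein Geometry

### D.1. Distances and the entropy flow

Let $\mathrm{PW}(\eta,\eta')=\min_{O\in O(d)}W_2(\eta,O_\#\eta')$ be the Procrustes–Wasserstein distance. Zhang et al. (2025, Lemma 3.2) compare IGW with $W_2$, with constants that depend on the measures. After squaring, the Araki–Yamagami inequality makes the constants universal.

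**Proposition 14** *For all $\mu,\nu\in\mathcal P_2(\mathbb R^d)$,*
$$\mathrm{PW}(\mathsf S\mu,\mathsf S\nu)\le\mathrm{IGW}(\mu,\nu)\le d_{\rm IGW}(\mu,\nu)\le\sqrt2\,\mathrm{PW}(\mathsf S\mu,\mathsf S\nu).$$
*For every $h>0$ and every $d$, the Lipschitz constant of $\mathsf P_h$ is exactly $\sqrt2$, both for $\mathrm{IGW}$ and for $d_{\rm IGW}$.*

**Proof** The first inequality is Lemma 11(a) for optimal representatives, and the second is immediate. For the third, apply (F5) to the segment between random vectors that attain $\mathrm{PW}$.

Gaussian convolution does not increase $\mathrm{PW}$. Hence
$$d_{\rm IGW}(\mathsf P_h\mu,\mathsf P_h\nu)\le\sqrt2\,\mathrm{IGW}(\mu,\nu).$$

For sharpness, take $\mu=\delta_0$ and $\mathsf S\nu=(1-p)\delta_0+p\,\delta_{be_1/\sqrt p}$. Both distances between $\mu$ and $\nu$ equal $b$. After enlarging the probability space, any representatives of $\mathsf P_h\mu$ and $\mathsf P_h\nu$ have the form
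$$G=\sqrt h\,N'^*N',\qquad G'=(Y+\sqrt hN)^*\Sigma^{-1}(Y+\sqrt hN).$$
Here $N,N'$ are standard Gaussian, $Y$ has law $\mathsf S\nu$, and $\Sigma^2=b^2e_1e_1^\top+hI$.

As $p\to0$, uniformly over couplings,
$$\|YN'^*\|\le b\,\mathbb E\big[|N'|^2\mathbf 1_{Y\ne0}\big]^{1/2}\to0.$$
Also $NN'^*$ has operator norm at most one. So $\langle G,G'\rangle\le h^{3/2}\operatorname{tr}\Sigma^{-1}+o(1)$. Since $\|G\|^2=dh$ and $\|G'\|^2=dh+b^2$,
$$\liminf_{p\to0}\mathrm{IGW}(\mathsf P_h\mu,\mathsf P_h\nu)^2\ge b^2+2h\big[1-(1+b^2/h)^{-1/2}\big]=2b^2-O(b^4/h).$$
Let $b\to0$. ∎

### D.2. Schrödinger costs

Let $\mathrm{SB}^W_\varepsilon$ be the infimum of the classical action
$$\mathcal A^W(\eta,w)=\int_0^1\big[\|w\|^2+\tfrac{\varepsilon^2}4\mathcal I_W(\eta)\big]dt$$
over admissible pairs with $\eta_0\simeq\mathsf S\mu$ and $\eta_1\simeq\mathsf S\nu$. Let
$$\mathrm{SB}^G_\varepsilon=\sum_{i=1}^d\inf\int_0^1\Big(\dot\lambda_i^2+\frac{\varepsilon^2}{4\lambda_i^2}\Big)dt,$$
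where $\lambda_i$ joins the $i$-th ordered eigenvalues of $\Sigma_\mu$ and $\Sigma_\nu$. This is the Gaussian cost that Shrivastava et al. evaluate in closed form.

**Proposition 15** *For $\varepsilon>0$ and $\mu,\nu\in\mathcal P_2(\mathbb R^d)$ of finite entropy,*
$$0\le\mathrm{SB}^W_\varepsilon-\mathrm{SB}^G_\varepsilon\le\mathrm{SB}_\varepsilon-\mathrm{SB}^G_\varepsilon\le2\big(\mathrm{SB}^W_\varepsilon-\mathrm{SB}^G_\varepsilon\big).$$

**Proof** Given a pair of finite IGW action, pass to a horizontal $Y$. Then (6) and (17) give $\mathrm{SB}^W_\varepsilon\le\mathrm{SB}_\varepsilon$. The latter is finite by the construction in Appendix B.6.

Conversely, a pair of finite classical action is nondegenerate, by the argument of Lemma 13(b). Pull it back by $\mathsf S$. By (1) and (5),
$$\mathcal A_\varepsilon\le2\mathcal A^W-\int_0^1\big[\|\dot\Sigma\|^2+\tfrac{\varepsilon^2}4\operatorname{tr}\Sigma^{-2}\big]dt.$$
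By (F5), the integral is at least $\mathrm{SB}^G_\varepsilon$. This proves the last inequality, and the first follows from the other two. ∎

For centered Gaussian endpoints, the curves $\eta_t=\mathcal N(0,\operatorname{diag}(\lambda_i(t)^2))$ show that $\mathrm{SB}^W_\varepsilon=\mathrm{SB}^G_\varepsilon$. Proposition 15 then reduces to the Gaussian optimal value of Shrivastava et al.
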